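# A short proof of the asymptotic validity of the locally weighted jackknife predictive system

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally weighted jackknife predictive system (LW-JPS) turns estimates of a conditional mean and variance into a predictive distribution. Wang et al. showed that it is asymptotically valid given the training set. Their setting is an i.i.d. location–scale model with bounded labels, positive conditional variance and continuous noise. Both learning algorithms are symmetric and uniformly consistent, the mean algorithm is uniformly stable, and the variance algorithm is non-expansive in its labels. This paper gives a short, self-contained proof of their theorem under the same hypotheses. The predictive distribution function at the test label is an average of identically distributed indicators, so it suffices to study one of them. No convergence of quantiles, leave-two-out fits or uniform approximation of distribution functions is needed. The required consistency of the variance estimator is proved as well.

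**Keywords** Predictive system · Jackknife prediction · Asymptotic validity · Probability integral transform · Conformal prediction

## Introduction

A predictive distribution is valid when its distribution function, evaluated at the true label, is uniform on $[0,1]$. Split conformal predictive systems achieve this, with randomization, by holding out part of the data. Cross-conformal systems use all the data but give up the exact guarantee [9]. Wang et al. [10] introduced LW-JPS, a leave-one-out system for heteroscedastic regression that builds on [6, 11, 12]. Their main theorem states that it is asymptotically valid, conditionally on the training set, in a location–scale model with consistent and suitably stable learning algorithms.

The proof in [10], the only one of this theorem known to us, adapts a method of Steinberger and Leeb [7]. It imports the consistency of the variance estimator from [12] and shows that the conditional distribution function of the test residual converges uniformly. It then proves that the empirical quantiles of the leave-one-out residuals converge, using a covariance calculation with leave-two-out fits. Finally, it passes from quantiles back to the predictive distribution. More general jackknife results [1, 8] dispense with consistency. They are stated for unweighted residuals, and their asymptotically exact coverage statements assume bounded densities.

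The closest argument to ours is that of Chernozhukov, Wüthrich and Zhu [4, Theorem 2], [5, Lemma 1]. They show that a conformal p value is close to the probability integral transform of an oracle score. We take this target from them, together with the final comparison of indicators. To reach the target, they approximate the whole empirical distribution function of the estimated scores. This uses a uniform law of large numbers, a division of the scores into well and badly estimated ones, and a Lipschitz bound on the limiting distribution function.

For LW-JPS this approximation can be skipped. The predictive distribution function at the test label counts comparisons between the test point and single training points, a viewpoint familiar from the jackknife+ [2]. Each comparison agrees, with probability tending to one, with the comparison of the two true noise variables. Linearity of expectation then controls the average, however dependent its terms are. The contributions are as follows:

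- The validity theorem of [10] is proved under its original hypotheses, without using any lemma of [10] or [12].
- Under the same hypotheses, the argument gives the interval coverage theorem of [10]. It also gives validity uniformly in the level and conditionally on the test object.

"Predictive systems and locally weighted jackknife predictive system" describes the method. "Asymptotic analysis of locally weighted jackknife predictive system" contains the hypotheses and proofs, and "Conclusion" summarizes the simplification.

## Predictive systems and locally weighted jackknife predictive system

Let $Z_i=(X_i,Y_i)$, $i=0,1,2,\dots$, be i.i.d. with law $\rho$ on $\mathbf X\times\mathbf Y\subseteq\mathbb R^n\times\mathbb R$. For $l\ge2$, the training set is $Z^l=(Z_1,\dots,Z_l)$, and the test observation is $Z_0$. All limits are taken as $l\to\infty$, and $\to_p$ denotes convergence in probability.

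### Predictive system

A predictive system assigns to $(Z^l,X_0)$ a distribution function $\widehat Q=\widehat Q_{Z^l,X_0}$ on $\mathbb R$. The form of asymptotic validity studied in [10] is

$$
P\{\widehat Q(Y_0)\le\alpha\mid Z^l\}\to_p\alpha\qquad\text{for every }\alpha\in(0,1).\tag{1}
$$

### Locally weighted jackknife predictive system

Let $\mu$ and $v$ be regression algorithms. On a fitted function, the subscript $0$ means that no pair is deleted, and a subscript $i\ge1$ means that the $i$th pair is deleted. Dependence on $l$ is suppressed.

**Algorithm 1** LW-JPS [10]

1. Apply $\mu$ to $Z^l$ and its leave-one-out subsets, obtaining $\hat\mu_0,\hat\mu_1,\dots,\hat\mu_l$.
2. Put $\widehat Y_j=(Y_j-\hat\mu_j(X_j))^2$ for $1\le j\le l$.
3. Apply $v$ to $(X_j,\widehat Y_j)_{j=1}^l$ and its leave-one-out subsets, obtaining $\hat v_0,\hat v_1,\dots,\hat v_l$.
4. Return

$$
\widehat Q(y)=\frac1l\sum_{i=1}^l\mathbf 1\{C_i\le y\},\qquad
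C_i=\hat\mu_0(X_0)+\frac{Y_i-\hat\mu_i(X_i)}{\sqrt{\hat v_i(X_i)}}\sqrt{\hat v_0(X_0)}.\tag{2}
$$

If a variance estimate in $C_i$ is not positive, set $C_i=0$ for definiteness. Formula (2) follows the text and proofs of [10]. The algorithm box there has $\hat v_i(X_0)$ in place of $\hat v_0(X_0)$. The proofs below apply word for word to both versions.

## Asymptotic analysis of locally weighted jackknife predictive system

### Definitions, assumptions and conditions

The hypotheses are those of [10]. Write $\mu_\rho(x)=E[Y\mid X=x]$, $v_\rho(x)=\operatorname{var}(Y\mid X=x)$ and $\|f\|_\infty=\sup_{x\in\mathbf X}|f(x)|$. The algorithms and the suprema below are understood to be measurable.

**Assumption 1** *The labels are bounded in absolute value by $D$, and*

$$
Y_i=\mu_\rho(X_i)+\sqrt{v_\rho(X_i)}\,\zeta_i,
$$

*where $0<v_{\min}\le v_\rho\le v_{\max}<\infty$. The noise $\zeta_i$ is bounded, is independent of $X_i$, and has mean $0$ and variance $1$. Its distribution function $F$ is continuous, and is strictly increasing where $0<F<1$.*

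In [10] the variance bounds are printed around $\|v_\rho\|_\infty$ but used pointwise. Of these bounds we need only $v_\rho(X_0)>0$ almost surely. Some such requirement is unavoidable. If $v_\rho$ vanished at an object of probability $1/2$, the conditional law of $\widehat Q(Y_0)$ would have an atom of mass at least $1/2$, and (1) would fail for any algorithms.

The following conditions concern a generic regression algorithm $r$, whose fit to a data set $S$ is $\hat r_S$.

**Condition 1** (symmetry) *The fit $\hat r_S$ does not depend on the order of the pairs in $S$.*

**Condition 2** (uniform consistency) *If $S$ consists of $l$ i.i.d. pairs with regression function $m$, then $\|\hat r_S-m\|_\infty\to_p0$.*

**Condition 3** (uniform stability [3]) *There is a sequence $\beta(l)\to0$ such that, whenever $S'$ is obtained by deleting one pair from a data set $S$ of size $l$,*

$$
\big|(y-\hat r_S(x))^2-(y-\hat r_{S'}(x))^2\big|\le\beta(l)\qquad\text{for all }(x,y)\in\mathbf X\times\mathbf Y.
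$$

**Condition 4** (non-expansiveness in the labels) *If $S$ and $S'$ have the same objects and their corresponding labels differ by at most $\eta$, then $\|\hat r_S-\hat r_{S'}\|_\infty\le\eta$.*

We use Condition 2 for only two laws: that of $(X,Y)$ for $\mu$, and that of $(X,(Y-\mu_\rho(X))^2)$ for $v$.

We also use the following elementary fact:

$$
W_l\to_pW\ \text{ and }\ P\{W=0\}=0\quad\Longrightarrow\quad E\big|\mathbf 1\{W_l\le0\}-\mathbf 1\{W\le0\}\big|\to0.\tag{3}
$$

Indeed, the expectation is at most $P\{|W|\le\delta\}+P\{|W_l-W|>\delta\}$ for every $\delta>0$. Let $l\to\infty$ and then $\delta\to0$. The same bound holds with strict inequalities in the indicators.

### Asymptotic validity of LW-JPS

We need consistency of the full fits and of a single leave-one-out fit. The statement about $\hat v_0$ is Lemma 1 of [10], attributed there to [12]. We claim no novelty for this step and prove it to keep the paper self-contained.

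**Lemma 1** *Let Assumption 1 hold, let $\mu$ satisfy Conditions 2 and 3, and let $v$ satisfy Conditions 2 and 4. Then, for $i\in\{0,1\}$,*

$$
\|\hat\mu_i-\mu_\rho\|_\infty\to_p0\qquad\text{and}\qquad\|\hat v_i-v_\rho\|_\infty\to_p0.
$$

**Proof** The first claim is Condition 2 at sample sizes $l$ and $l-1$.

For the second, put $\widetilde Y_j=(Y_j-\mu_\rho(X_j))^2$, and define $\tilde v_i$ like $\hat v_i$ but with the labels $\widetilde Y_j$. The pairs $(X_j,\widetilde Y_j)$ are i.i.d. with regression function $v_\rho$, so $\|\tilde v_i-v_\rho\|_\infty\to_p0$ by Condition 2. Let $\varepsilon_l=\|\hat\mu_0-\mu_\rho\|_\infty$. Condition 3 and the bound $|Y_j-\mu_\rho(X_j)|\le2D$ give, for all $1\le j\le l$,

$$
|\widehat Y_j-\widetilde Y_j|\le\beta(l)+\big|(Y_j-\hat\mu_0(X_j))^2-\widetilde Y_j\big|\le\beta(l)+4D\varepsilon_l+\varepsilon_l^2.
$$

By Condition 4, the right side also bounds $\|\hat v_i-\tilde v_i\|_\infty$, and it tends to $0$ in probability. ∎

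The next statement is Theorem 1 of [10].

**Theorem 1** *Let Assumption 1 hold, let $\mu$ satisfy Conditions 1, 2 and 3, and let $v$ satisfy Conditions 1, 2 and 4. Then, for every $\alpha\in(0,1)$,*

$$
P\{\widehat Q(Y_0)\le\alpha\mid Z^l\}\to_p\alpha.
$$

**Proof** Since $v_\rho(X_0)$ and $v_\rho(X_1)$ are positive, Lemma 1 and the continuous mapping theorem applied to (2) give

$$
C_1-Y_0\to_p\sqrt{v_\rho(X_0)}\,(\zeta_1-\zeta_0).\tag{4}
$$

The limit is almost surely nonzero, because $\zeta_0$ and $\zeta_1$ are independent and $F$ is continuous.

The variable $U=F(\zeta_0)$ is uniform on $[0,1]$ and independent of $Z^l$. Given $\zeta_0$, the average $R_l=\frac1l\sum_{i=1}^l\mathbf 1\{\zeta_i\le\zeta_0\}$ has mean $U$ and variance $U(1-U)/l$, so $E|R_l-U|\le1/(2\sqrt l)$.

By Condition 1, interchanging $Z_1$ and $Z_i$ interchanges $(C_1,\zeta_1)$ and $(C_i,\zeta_i)$. The $l$ summands of $\widehat Q(Y_0)-R_l$ therefore have the same law. The triangle inequality, followed by (3) applied to (4), gives

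$$
E|\widehat Q(Y_0)-U|\le E\big|\mathbf 1\{C_1\le Y_0\}-\mathbf 1\{\zeta_1\le\zeta_0\}\big|+\frac1{2\sqrt l}\to0.\tag{5}
$$

In particular, $\widehat Q(Y_0)-\alpha\to_pU-\alpha$. Since $P\{U\le\alpha\mid Z^l\}=\alpha$, a second use of (3) gives

$$
E\big|P\{\widehat Q(Y_0)\le\alpha\mid Z^l\}-\alpha\big|\le E\big|\mathbf 1\{\widehat Q(Y_0)\le\alpha\}-\mathbf 1\{U\le\alpha\}\big|\to0.
$$

Convergence in mean implies convergence in probability. ∎

The coverage of the derived intervals, which is Theorem 2 of [10], follows in the same way. Write $\hat q^{(\eta)}=\min\{y:\widehat Q(y)\ge\eta\}$.

**Theorem 2** *Under the hypotheses of Theorem 1, for $0<\eta_1<\eta_2<1$,*

$$
P\{\hat q^{(\eta_1)}\le Y_0\le\hat q^{(\eta_2)}\mid Z^l\}\to_p\eta_2-\eta_1.
$$

**Proof** Let $\widehat Q^-(y)=\frac1l\sum_{i=1}^l\mathbf 1\{C_i<y\}$. The derivation of (5), with strict inequalities, shows that $\widehat Q^-(Y_0)\to_pU$. By the definition of the quantiles,

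$$
\mathbf 1\{\hat q^{(\eta_1)}\le Y_0\le\hat q^{(\eta_2)}\}=\mathbf 1\{\widehat Q(Y_0)\ge\eta_1\}\,\mathbf 1\{\widehat Q^-(Y_0)<\eta_2\}.
$$

Applying (3) to each factor shows that the product converges in mean to $\mathbf 1\{\eta_1\le U<\eta_2\}$. Taking conditional expectations given $Z^l$ finishes the proof. ∎

**Remark 1** (A stronger conclusion) The variable $U$ is independent of $(Z^l,X_0)$. Comparing $\{\widehat Q(Y_0)\le\alpha\}$ with $\{U\le\alpha\pm\delta\}$ gives, for every $\delta>0$,

$$
E\sup_{\alpha\in(0,1)}\big|P\{\widehat Q(Y_0)\le\alpha\mid Z^l,X_0\}-\alpha\big|\le\delta+P\{|\widehat Q(Y_0)-U|>\delta\}.
$$

Under the hypotheses of Theorem 1, the left side therefore tends to $0$ by (5). None of the proofs uses the strict monotonicity of $F$.

**Remark 2** (The leave-one-out variance fit) The function $\hat v_1$ generally depends on $Z_1$, through the labels $\widehat Y_j$ with $j\ne1$. The proof never treats them as independent. One could instead define $\hat v_i$ by recomputing all labels without $Z_i$. Then $\hat v_1$ has the law of $\hat v_0$ at sample size $l-1$, so Lemma 1 and both theorems still hold.

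## Conclusion

Under the hypotheses of [10], the asymptotic validity of LW-JPS reduces to the limit (4), which compares one training point with the test point. Stability and non-expansiveness serve only to make the variance estimator consistent. After that, the single inequality (5) replaces both the quantile and covariance analysis of [10] and the uniform approximation of distribution functions used in [4, 5]. The argument relies on consistency and on the location–scale model, so it does not cover the inconsistent but stable predictors treated in [1, 8].
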